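# On the strongest sufficient optimality criteria based on second order contingent sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the strongest sufficient criterion for local vector optimality that can be built from the first two derivatives of $C^2$ objectives and the ordinary and asymptotic second order contingent sets of a closed region in $\mathbb R^n$. Even when the first two derivatives of some inequalities valid on the region are also known, it is just the disjunction, direction by direction, of two criteria that Bigi showed to be incomparable. We then find the strongest criterion valid for convex regions, at every such region whose inner and outer second order sets agree. If the critical cone has dimension at least two, it is the classical multipliers rule without curvature term, so that the second order sets contribute nothing. Finally, a criterion with no gap is proved for convex regions with a polyhedral contingent cone and nonempty inner second order sets. It fails for a circular cone.

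**Keywords** Second order contingent sets · Sufficient optimality criteria · Convex constraints

**Mathematics Subject classification** 90C29 · 90C46 · 49J53

## 1 Introduction

Sufficient optimality conditions for the multiobjective program

$$\min_{\mathbb R^\ell_+} f(x)\quad\text{subject to}\quad x\in X \tag{1}$$

are often written in terms of derivatives of $f$ and tangent approximations of $X$. This paper finds the exact limit of that method at the second order.

Throughout, $f:\mathbb R^n\to\mathbb R^\ell$ is of class $C^2$ and $X\subseteq\mathbb R^n$ is closed. The point under study is $0\in X$, we suppose $f(0)=0$, and all derivatives are taken at $0$. Let $K=\{1,\dots,\ell\}$. The origin is a *local vector minimum point* if no nearby $x\in X$ satisfies $f(x)\le0$ and $f(x)\neq0$. It is a *strict minimum point of order two* if $\max_k f_k(x)\ge c\|x\|^2$ for some $c>0$ and all nearby $x\in X$.

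Let $T(X)$ be the contingent cone at $0$. Consider the limits $w$ of sequences $w_j$ such that

$$t_jd+\gamma_jw_j\in X,\qquad t_j\downarrow0,\quad\gamma_j>0 .$$

Those obtained with $\gamma_j=t_j^2/2$ form the *second order contingent set* $T^2(X,d)$. Those obtained with $\gamma_j/t_j\to0$ and $t_j^2/\gamma_j\to0$ form the *asymptotic* set $T''(X,d)$ of Penot (1999). Set

$$C=\{d\in T(X):\nabla f_k\cdot d\le0,\ k\in K\},\qquad K(d)=\{k\in K:\nabla f_k\cdot d=0\},$$

and let a maximum over the empty set be $-\infty$. We say that the geometric condition **(G)** holds at a nonzero direction $d$ of the *critical cone* $C$ if

$$\max_{k\in K(d)}\,[\nabla f_k\cdot w+\nabla^2f_k(d,d)]>0\quad\text{for all } w\in T^2(X,d)\cap d^\perp, \tag{2}$$

$$\max_{k\in K(d)}\ \nabla f_k\cdot w>0\quad\text{for all nonzero } w\in T''(X,d)\cap d^\perp. \tag{3}$$

Bigi (2006, Theorem 2) proved that $0$ is optimal if (G) holds at every such direction. Criteria of this kind are also found in Penot (1999), Jiménez and Novo (2004) and, more recently, Ouyang et al. (2024). Bigi further showed that this criterion and the multipliers rule of Wang (1991) are incomparable, and that (3) can be dropped when $X=\mathbb R^n$. Since (3) is very restrictive, one would like to weaken it for other regions too. The following example shows the obstacle.

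**Example 1** Let $X=\{x\in\mathbb R^3:x_3\ge x_1^2+x_2^2\}$ and $f(x)=x_3-\varepsilon(x_1^2+x_2^2)$, where $0<\varepsilon<1$. The origin is a strict minimum point of order two. For any nonzero $d\in C=\mathbb R^2\times\{0\}$ we have

$$T^2(X,d)=\{w:w_3\ge2\|d\|^2\},\qquad T''(X,d)=\{w:w_3\ge0\},$$

so (2) holds and (3) fails. Adding the arc $(t,t^{3/2},0)$, $0\le t\le 1$, to $X$ changes none of the contingent sets. However, $f$ is negative on the arc for $t>0$.

We show that this is the general situation. In Section 2 we prove that, for closed regions, no criterion based on these data and on the first two derivatives of valid inequalities can do better than choosing between (G) and the multipliers rule in each direction.

Section 3 treats convex regions, where attaching an arc is no longer possible. Sufficient conditions that exploit the curvature of the region without (3) are known under outer second order regularity (Bonnans et al. 1999) and under parabolic regularity (Mohammadi et al. 2021). We prove that, without assumptions of this kind, no part of the curvature can be exploited once $\dim C\ge2$. This holds at every convex region whose inner and outer second order sets agree. The last section examines what the inner sets can add.

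Earlier work shows by examples that particular assumptions cannot be dropped (see Bigi 2006, Example 1), but we know of no earlier determination of a strongest criterion. Quadratic growth can be characterized by second subderivatives (Rockafellar and Wets 1998, Theorem 13.24). These are not determined by the data considered here.

## 2 Closed regions and multipliers rules

**Definition 1** Two $C^2$ maps are *twins* if their values and their first and second derivatives agree at $0$. Two closed sets containing $0$ are *twins* if their sets $T^2(\cdot,d)$ agree and their sets $T''(\cdot,d)$ agree for all $d\in\mathbb R^n$.

Both sets equal $T(X)$ for $d=0$, and both are empty for $d\notin T(X)$. By homogeneity, it suffices to compare the contingent cones and the sets attached to their unit vectors.

Bigi's definition of the asymptotic set omits the requirement $\gamma_j/t_j\to0$, although his sufficiency proof uses only such sequences. Distinguishing the possible limits of $\gamma_j/t_j$, one sees that his set is

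$$T''(X,d)\cup\{w:d+sw\in T(X)\text{ for some }s>0\}\cup T(X).$$

Hence it is also shared by twins.

A criterion written in terms of these data cannot distinguish between twins. Therefore, the strongest one is the statement that $0$ is optimal for all twins, and our task is to make this statement explicit.

We say that nonzero points $x_j\to0$ form a *critical sequence* for $f$, with direction $d$, if $x_j/\|x_j\|\to d$ and

$$\limsup_j f_k(x_j)/\|x_j\|^2\le0,\qquad k\in K .$$

The origin is a strict minimum point of order two exactly when $X$ contains no critical sequence. If $x_j=t_jd+\frac12t_j^2z_j$ with $t_j\downarrow0$ and $t_jz_j\to0$, then

$$2t_j^{-2}f_k(x_j)=\nabla f_k\cdot z_j+\nabla^2f_k(d,d)+o(1),\qquad k\in K(d), \tag{4}$$

even if $z_j$ is unbounded. If instead $\nabla f_k\cdot d<0$, then $f_k(x_j)<0$ for large $j$.

The first lemma isolates the argument of Bigi (2006, Theorem 2).

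**Lemma 1** *If $X$ contains a critical sequence with direction $d$, then $d\in C$ and (G) fails at $d$. If (2) fails at some nonzero $d\in C$, then $X$ contains a critical sequence.*

*Proof* A first order expansion gives $d\in C$. Choose $t_j=d\cdot x_j$, so that $z_j\in d^\perp$. If $z_j$ has a cluster point, this point belongs to $T^2(X,d)$ and violates (2) by (4). Otherwise $\|z_j\|\to\infty$, and any cluster point of $z_j/\|z_j\|$ belongs to $T''(X,d)$. Dividing (4) by $\|z_j\|$ shows that it violates (3). For the second statement, apply (4) to the sequence that defines a vector $w$ violating (2). □

**Lemma 2** *Let $x_j$ be a critical sequence for a $C^2$ map $F$. There is a twin $\psi\ge0$ of the zero function such that, along a subsequence, $F_k(x_j)<\psi(x_j)$ for all $k$.*

*Proof* Choose positive $\eta_j\to0$ with $F_k(x_j)<\eta_j\|x_j\|^2$ for all $k$, and pass to a subsequence with $\|x_{j+1}\|\le\|x_j\|/4$. Let $\beta\ge0$ be smooth and supported in the ball of radius $1/2$, with $\beta(0)=1$. Set

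$$\psi(x)=\sum_j\eta_j\|x_j\|^2\,\beta\big((x-x_j)/\|x_j\|\big).$$

The supports are disjoint. On the $j$-th support, the derivatives of order $q\le2$ are $O(\eta_j\|x\|^{2-q})$. Thus $\psi$ is $C^2$ and vanishes at $0$ together with its first two derivatives. □

To include multipliers rules, suppose that we also know $C^2$ functions $g_1,\dots,g_m$, with $m\ge0$, which vanish at $0$ and are nonpositive on $X$. These may be the active constraints of a description of $X$, each equality being written as two inequalities. A *twin* of $(f,g,X)$ is a triple $(\tilde f,\tilde g,\tilde X)$ of respective twins such that $\tilde g\le0$ on $\tilde X$.

Let $I(d)=\{i:\nabla g_i\cdot d=0\}$. We say that **(M)** holds at $d$ if no $z\in\mathbb R^n$ solves

$$\begin{cases}\nabla f_k\cdot z+\nabla^2f_k(d,d)\le0,&k\in K(d),\\ \nabla g_i\cdot z+\nabla^2g_i(d,d)\le0,&i\in I(d).\end{cases} \tag{5}$$

This is the primal form of the multipliers rule (Bigi 2006, Lemma 1). For $m=0$ it is the condition of Bigi's unconstrained criterion (Bigi 2006, Theorem 4).

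**Theorem 1** *The origin is a local vector minimum point for every twin of $(f,g,X)$ if and only if, at each nonzero $d\in C$, at least one of (G) and (M) holds. In that case it is a strict minimum point of order two for every twin.*

*Proof* Suppose that $X$ contains a critical sequence for $f$ with direction $d$. By Lemma 1, $d\in C$ and (G) fails at $d$. The sequence is critical for $g$ as well. By (4), system (5) becomes solvable when its right-hand sides are replaced by any $\eta>0$. The right-hand sides for which a linear system is solvable form a closed set, so (M) fails too. Since (G) and (M) are the same for all twins, this proves sufficiency and the last statement.

Conversely, suppose that both conditions fail at a unit vector $d\in C$. If (2) fails, Lemmas 1 and 2 provide a twin $(\tilde f,g,X)$, with $\tilde f_k=f_k-\psi$, for which $0$ is not optimal.

Otherwise, some unit vector $w\in T''(X,d)\cap d^\perp$ satisfies $\nabla f_k\cdot w\le0$ for $k\in K(d)$. Expanding the inequalities $g_i(t_jd+\gamma_jw_j)\le0$, we get $\nabla g_i\cdot d\le0$ for all $i$ and $\nabla g_i\cdot w\le0$ for $i\in I(d)$. Take a solution $z$ of (5) and set

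$$x_j=t_jd+t_j^{3/2}w+\tfrac12t_j^2z .$$

By (4), this sequence is critical for $F=(f,g)$. Take the function $\psi$ and the subsequence given by Lemma 2, and define

$$\tilde f_k=f_k-\psi,\qquad\tilde g_i=g_i-\psi,\qquad\tilde X=X\cup S,$$

where $S$ consists of $0$ and the points of the subsequence. Then $\tilde g\le0$ on $\tilde X$, and $\tilde f_k(x_j)<0$ for all $k$.

It remains to prove that $\tilde X$ is a twin of $X$. Each contingent set of a union of two sets is the union of their contingent sets, and $T(S)=\mathbb R_+d\subseteq T(X)$. Suppose that along a subsequence

$$x_j=\tau_jd+\gamma_j'u_j,\qquad \gamma'_j=o(\tau_j),\quad u_j\to u.$$

Then $\tau_j/t_j\to1$, and the projection of $u_j$ on $d^\perp$ is $(t_j^{3/2}/\gamma_j')(w+o(1))$. Hence $T^2(S,d)=\emptyset$ and $T''(S,d)\subseteq\mathbb R_+w+\mathbb Rd$. The latter set lies in $T''(X,d)$. Indeed, $T''(X,d)$ is a closed cone, and replacing $t_j$ by $t_j-\alpha\gamma_j$ in its definition shows that it is invariant under translation by $\alpha d$ for any $\alpha\in\mathbb R$. □

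The inequalities $\tilde g\le0$ need not describe $\tilde X$. They do once we add the square of a smooth nonnegative function whose zero set is $\tilde X$. The first two derivatives of this extra constraint vanish at $0$, so it does not affect (5).

The criterion of Theorem 1 is strictly stronger than its two ingredients used separately.

**Example 2** Let $f(x)=(x_2+x_1^2,\ x_2^2+x_3^2)$, $g(x)=(\pm x_1x_2,\pm x_1x_3)$ and $X=\{x\in\mathbb R^3:g(x)\le0\}$. At $d=\pm e_1$ both second order sets are $\mathbb Re_1$, so (G) holds, while $z=-2e_2$ solves (5). The remaining critical directions have $d_1=0$, and there $f_2$ shows that (M) holds. However, (3) fails for $d=e_3$ and $w=-e_2$.

## 3 The convex case

A criterion that has to be valid only for convex regions might be much stronger. For a convex set $X$ with $T=T(X)$, we have $X\subseteq T$, and every $d\in T$ satisfies

$$\operatorname{dist}(td,X)=o(t),\qquad T''(X,d)=\operatorname{cl}\,(T+\mathbb Rd) \tag{6}$$

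(for the second formula see Ouyang et al. 2024, Sect. 2.1). The *inner* second order set is

$$A^2(X,d)=\{w:\operatorname{dist}(td+\tfrac12t^2w,X)=o(t^2)\text{ as }t\downarrow0\}\subseteq T^2(X,d).$$

The inner set $A^2$ and the outer set $T^2$ agree for every semialgebraic $X$, because a semialgebraic function of $t$ has a limit, possibly infinite, as $t\downarrow0$.

We say that **(N)** holds at $d$ if some $\theta\in\mathbb R^\ell_+$ satisfies

$$\sum_{k\in K}\theta_k\nabla f_k\cdot x\ge0\ \text{ for all }x\in T,\qquad\sum_{k\in K}\theta_k\nabla^2f_k(d,d)>0 .$$

This is the classical multipliers rule with no curvature term (compare Maurer and Zowe 1979). It involves no second order approximation of $X$.

The next result hides a given sequence in a convex set. The convex hull of $X$ and the sequence may have larger second order sets, so we first thin out $X$ over long ranges of scales. Oscillation between scales is also the idea behind the known convex sets with $A^2\ne T^2$ (Bonnans and Shapiro 2000, Sect. 3.2).

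**Proposition 1** *Let $X$ be convex, and let nonzero points $x_j\in\operatorname{ri}T$ satisfy*

$$x_j\to0,\qquad x_j/\|x_j\|\to d,\qquad\operatorname{dist}(x_j,\mathbb Rd)/\|x_j\|^2\to\infty .$$

*There are a closed convex set $\tilde X\subseteq T$, containing $0$ and infinitely many $x_j$, and radii $r_i\downarrow0$ with the following properties.*

(i) *If $x\in X$ and $\|x\|\le r_i$, then $\operatorname{dist}(x,\tilde X)\le r_i^{\,i}$.*

(ii) *If $p_j\in\tilde X$ and $p_j=\tau_je+O(\tau_j^2)$, where $\|e\|=1$ and $\tau_j\downarrow0$, then $\operatorname{dist}(p_j,X)=o(\tau_j^q)$ for every $q$.*

*Consequently, $T(\tilde X)=T$, and for all $e$*

$$T''(\tilde X,e)=T''(X,e),\qquad A^2(X,e)\subseteq T^2(\tilde X,e)\subseteq T^2(X,e). \tag{7}$$

*Proof* Working in the linear span of $X$, we may suppose $\operatorname{int}X\ne\emptyset$. If $0\in\operatorname{int}X$, take $\tilde X=X$. Otherwise, the set $V$ of unit vectors $v$ with $v\cdot x\ge0$ on $T$ is nonempty. Let $B$ denote the closed unit ball.

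*Step 1: interior cones.* For each nonempty compact convex set $Q\subseteq\operatorname{int}T$ there is $\varepsilon(Q)\in(0,1]$ such that every $a\in\mathbb R_+Q$ satisfies

$$v\cdot a\ge\varepsilon(Q)\|a\|\quad\text{for all }v\in V, \tag{8}$$

$$a+b\in X\quad\text{whenever }b\in X\text{ and }\|a\|,\|b\|\le\varepsilon(Q). \tag{9}$$

Indeed, $\operatorname{int}T$ is the increasing union of the sets $\kappa\operatorname{int}X$, $\kappa>0$. After rescaling $Q$, we thus have $Q+\rho B\subseteq X$ for some $\rho>0$. Then $\|y\|\ge v\cdot y\ge\rho$ for $y\in Q$ and $v\in V$, and (8) follows since $Q$ is bounded. Moreover, let $a=\lambda y$ with $y\in Q$, $b\in X$ and $\|a\|,\|b\|\le\rho$. Then $\lambda\le1$, and $a+b=(1-\lambda)b+\lambda(y+b)\in X$.

*Step 2: construction.* Take $y_0\in\operatorname{int}X$ and $Q_0=\{y_0\}$. Given $y_{i-1}$ and a polytope $Q_{i-1}\subseteq\operatorname{int}T$, set $\delta_i=\varepsilon(Q_{i-1})$ and choose

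$$0<\rho_i<\min\{\delta_i/i,\ \|y_{i-1}\|\},\qquad r_i=\rho_i^{\,i}.$$

Choose a finite set $F_i\subseteq(\operatorname{int}X)\cap r_iB$ such that each point of $X\cap r_iB$ is within distance $r_i^{\,i}$ of $F_i$. Let

$$Q_i'=\operatorname{conv}(Q_{i-1}\cup F_i),\qquad\varepsilon_i=\varepsilon(Q_i').$$

Next, choose $y_i$ among the points $x_j$, with $j$ so large that

$$\|y_i\|<\min\{r_i,(\varepsilon_i/i)^i\},\qquad\operatorname{dist}(y_i,\mathbb Rd)\ge i\,\|y_i\|^2/\varepsilon_i. \tag{10}$$

Set $Q_i=\operatorname{conv}(Q_i'\cup\{y_i\})$, and finally $\tilde X=\operatorname{cl}\bigcup_iQ_i$. This is a closed convex subset of $T$. It contains $0$ and all the $y_i$, and it satisfies (i). Notice that $\rho_{i+1}<\|y_i\|<r_i\le\rho_i$.

*Step 3: proof of (ii).* Clearly $e\in T$. If $e\in\operatorname{int}T$, apply (9) with $b=0$ and with $Q$ a small ball around $e$. This gives $p_j\in X$ for large $j$.

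Otherwise, take $v\in V$ with $v\cdot e=0$. Moving $p_j$ by at most $\tau_j^{j+2}$, we may suppose $p_j\in\bigcup_iQ_i$. Omit the index $j$, and fix $M\ge1$ with $\|p-\tau e\|\le M\tau^2$. For large $j$, define $i=i(j)$ by $\rho_{i+1}<\tau\le\rho_i$. Then $i\to\infty$.

The point $p$ is a convex combination of points of $\{y_0\},F_1,\{y_1\},F_2,\dots$. Grouping the terms, we write $p=a+b+c+\xi$, where

$$a\in\mathbb R_+Q_{i-1},\qquad b\in[0,1]\operatorname{conv}F_i\subseteq X\cap r_iB,\qquad c\in[0,1]\,y_i,$$

and $\xi$ collects the later terms. Thus $\|\xi\|\le r_{i+1}<\tau^{i+1}$. All four vectors belong to $T$, and therefore

$$v\cdot a\le v\cdot(a+b)\le v\cdot p\le M\tau^2. \tag{11}$$

We claim that $\|y_i\|\le\tau^i$ for all large $j$. If not, (10) gives $\tau<\varepsilon_i/i$ along a subsequence. Since $a+b\in\mathbb R_+Q_i'$, (8) and (11) yield $\|a+b\|\le M\tau^2/\varepsilon_i$. Hence

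$$\|c-\tau e\|\le3M\tau^2/\varepsilon_i\le3M\tau/i ,$$

so that $c/\tau\to e$. Since $c$ is a nonnegative multiple of $y_i$, this forces $e=d$, and eventually $\tau\le2\|c\|\le2\|y_i\|$. It follows that

$$\operatorname{dist}(y_i,\mathbb Rd)=\frac{\|y_i\|}{\|c\|}\operatorname{dist}(c,\mathbb Rd)\le\frac{\|y_i\|}{\|c\|}\cdot\frac{3M\tau^2}{\varepsilon_i}\le\frac{12M\|y_i\|^2}{\varepsilon_i}.$$

This contradicts (10) when $i>12M$, and the claim is proved.

Now (8) and (11) give $\|a\|\le M\tau^2/\delta_i\le M\delta_i/i^2$, while $\|b\|\le r_i\le\delta_i$. By (9), $a+b\in X$ for large $j$. Therefore $\operatorname{dist}(p,X)\le\|c\|+\|\xi\|\le2\tau^i$, which proves (ii).

*Step 4: the contingent sets.* Let $e\in T$ be a unit vector and let $t=r_i/2$. By (6) and (i), $\operatorname{dist}(te,\tilde X)=o(t)$ as $i\to\infty$. Hence $T(\tilde X)=T$, and the asymptotic sets agree by (6). In the same way, each $w\in A^2(X,e)$ satisfies $\operatorname{dist}(te+\frac12t^2w,\tilde X)=o(t^2)$ along these values of $t$. This is the first inclusion in (7). The second one follows from (ii) with $q=2$. □

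**Theorem 2** *Let $X$ be convex, and consider the following statements.*

(a) *At each nonzero $d\in C$, at least one of (G) and (N) holds.*

(b) *The origin is a local vector minimum point of every twin of $f$ on every closed convex set $\tilde X\ni0$ such that $T(\tilde X)=T$ and $T^2(\tilde X,d)\subseteq T^2(X,d)$ for all $d$.*

(c) *The origin is a local vector minimum point of every twin of $f$ on every convex twin of $X$.*

*Then (a) and (b) are equivalent and imply (c). If $A^2(X,d)=T^2(X,d)$ for all $d$, the three statements are equivalent.*

*Proof* By (6), statement (a) passes from $(f,X)$ to each pair $(\tilde f,\tilde X)$ in (b). Suppose that $\tilde X$ contains a critical sequence for $\tilde f$ with direction $d$. By Lemma 1, (G) fails at $d$, so (a) implies (N). Since $\tilde X\subseteq T$, we obtain

$$\liminf_j\ \|x_j\|^{-2}\sum_k\theta_k\tilde f_k(x_j)\ge\tfrac12\sum_k\theta_k\nabla^2f_k(d,d)>0,$$

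which is a contradiction. Thus (a) implies (b), and clearly (b) implies (c).

Now suppose that (G) and (N) fail at a unit vector $d\in C$. If (2) fails, Lemmas 1 and 2 disprove (b) and (c) with $\tilde X=X$. Otherwise, there is a unit vector $w\in T''(X,d)\cap d^\perp$ with $\nabla f_k\cdot w\le0$ for $k\in K(d)$.

For each $j$ there is $z_j\in T$ such that

$$\nabla f_k\cdot z_j+\nabla^2f_k(d,d)<1/j,\qquad k\in K(d). \tag{12}$$

If there were none, separation in $\mathbb R^{K(d)}$ would give numbers $\theta_k\ge0$ of sum one such that

$$\sum_{k\in K(d)}\theta_k[\nabla f_k\cdot z+\nabla^2f_k(d,d)]\ge1/j\quad\text{for all }z\in T .$$

Since $T$ is a cone, this would imply (N). As the inequalities (12) are strict, we may take $z_j\in\operatorname{ri}T$.

Since $X\subseteq T$, the definition of $T''(X,d)$ provides $s_j\downarrow0$ and $w_j\to w$ with $d+s_jw_j\in T$. Choose positive numbers $\sigma_j\to0$ with $\|w_j-w\|/\sigma_j\to0$. Replacing $(s_j,w_j,\sigma_j)$ by a subsequence, we also have $\sigma_jz_j\to0$. Set $t_j=s_j\sigma_j$ and

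$$x_j=t_j(d+s_jw_j)+\tfrac12t_j^2z_j=t_jd+\tfrac12t_j^2\,(2w_j/\sigma_j+z_j).$$

The first expression shows that $x_j\in\operatorname{ri}T$. It also gives $x_j=t_jd+t_js_j(w+o(1))$, so that $x_j/t_j\to d$ and

$$\operatorname{dist}(x_j,\mathbb Rd)/\|x_j\|^2=(1+o(1))/\sigma_j\to\infty .$$

For $k\in K(d)$ we have $\nabla f_k\cdot w_j/\sigma_j\le\nabla f_k\cdot(w_j-w)/\sigma_j\to0$. By (4) and (12), the sequence $x_j$ is critical for $f$.

Proposition 1 places a subsequence in a set $\tilde X$ that is admitted in (b). By Lemma 2, the origin is not optimal on $\tilde X$ for some twin of $f$, so (b) fails. If the inner and outer sets of $X$ agree, then (7) shows that $\tilde X$ is a twin of $X$, and (c) fails as well. □

For convex regions, the alternative (G) is available only when $C$ lies in a line. Outside this case, even full knowledge of $f$ and of the higher order sets may be of no use. To state this, let $T^q(X,d_1,\dots,d_{q-1})$ be the set of vectors $w$ such that

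$$\liminf_{t\downarrow0}\ t^{-q}\operatorname{dist}(td_1+\dots+t^{q-1}d_{q-1}+t^qw/q!,\,X)=0 .$$

**Corollary 1** *Let $X$ be convex, let $A^2(X,d)=T^2(X,d)$ for all $d$, and let $\dim C\ge2$.*

(i) *Statement (c) holds if and only if (N) holds at every nonzero $d\in C$.*

(ii) *Suppose that some nonzero $d\in C$ and some $z\in T$ satisfy $\nabla f_k\cdot z+\nabla^2f_k(d,d)<0$ for all $k\in K(d)$. Then $0$ is not a local vector minimum point of $f$ itself on some convex twin of $X$. If $X$ is semialgebraic, this twin also has the same sets $T^q$ as $X$, for all $q\ge2$ and all $d_1,\dots,d_{q-1}$ with $d_1\ne0$.*

*Proof* Given a unit vector $d\in C$, take $e\in C\setminus\mathbb Rd$. By (6), the nonzero vector $w=e-(e\cdot d)d$ belongs to $T''(X,d)\cap d^\perp$, and it violates (3). Thus (G) never holds, and (i) follows.

For (ii), we may suppose $\|d\|=1$ and $z\in\operatorname{ri}T$. Take $z_j=z$ in the proof of Theorem 2. Then (4) gives $f_k(x_j)<0$ for all $k$ and all large $j$, so $f$ need not be modified. Property (ii) of Proposition 1 gives $T^q(\tilde X,\cdot)\subseteq T^q(X,\cdot)$. If $X$ is semialgebraic, the lower limit defining $T^q(X,\cdot)$ is a limit. Property (i) of Proposition 1, used with $t=r_i/(2\|d_1\|)$, then gives the opposite inclusion. □

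Part (ii) applies to Example 1 with $z=0$. However small $\varepsilon$ is, the optimality of the origin in that example cannot be deduced from $f$, the convexity of $X$ and all these contingent sets.

## 4 Inner second order sets

The twins of Proposition 1 need not preserve the inner sets. This cannot be avoided in general: when $T$ is polyhedral, knowing that the inner sets are nonempty closes the gap completely.

**Theorem 3** *Let $X$ be convex, let $T$ be polyhedral, and let $A^2(X,d)\ne\emptyset$ for all $d\in T$. Then $0$ is a strict minimum point of order two if and only if there is $c>0$ such that*

$$\max_{k\in K(d)}\,[\nabla f_k\cdot w+\nabla^2f_k(d,d)]\ge c\|d\|^2 \tag{13}$$

*for all nonzero $d\in C$ and all $w\in T^2(X,d)$.*

*Proof* Necessity follows from (4).

For sufficiency, let $u_1,\dots,u_p$ generate the polyhedral cone $C$. By Carathéodory's theorem, each $x\in C$ is a convex combination of $\alpha u_1,\dots,\alpha u_p$ with $0\le\alpha=O(\|x\|)$. The distance from $X$ is a convex function, and $\operatorname{dist}(\alpha u_i,X)=O(\alpha^2)$. Hence, for some $L$,

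$$\operatorname{dist}(x,X)\le L\|x\|^2\quad\text{for all small }x\in C. \tag{14}$$

Suppose that $X$ contains a critical sequence $x_j$ with direction $d$, and let $t_j=\|x_j\|$. We have $x_j\in T$ and $\nabla f_k\cdot x_j\le O(t_j^2)$ for all $k$. By the error bound of Hoffman (1952), the distance from a polyhedron is at most a constant times the largest violation of its defining inequalities. Thus, along a subsequence,

$$x_j=t_jd_j+\tfrac12t_j^2z_j,\qquad d_j\in C,\quad d_j\to d,\quad z_j\to z .$$

Let $K_0$ be the set of indexes $k$ such that $\nabla f_k$ is orthogonal to $C$. Expanding $f_k(x_j)$, we get

$$\nabla f_k\cdot z+\nabla^2f_k(d,d)\le0,\qquad k\in K_0. \tag{15}$$

Fix $h\in\operatorname{ri}C$ and $\lambda\in(0,1)$. The vectors $h_j=h+\lambda^{-1}(1-\lambda)(d-d_j)$ belong to $C$ for large $j$. By (14) there are points $y_j=t_jh_j+\frac12t_j^2z_j'\in X$ such that, along a subsequence, $z_j'\to z'$ with $\|z'\|\le2L\|h\|^2$. The points $(1-\lambda)x_j+\lambda y_j\in X$ show that

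$$w_\lambda:=(1-\lambda)z+\lambda z'\in T^2(X,d_\lambda),\qquad d_\lambda:=(1-\lambda)d+\lambda h .$$

Since $d_\lambda\in\operatorname{ri}C$, we have $K(d_\lambda)=K_0$. The bound on $z'$ does not depend on $\lambda$, so $(d_\lambda,w_\lambda)\to(d,z)$ as $\lambda\downarrow0$. In the limit, (13) contradicts (15). □

We have not determined the strongest criterion that uses the inner sets of a convex region when $T$ is not polyhedral. The last example shows that it must leave a gap, even among semialgebraic regions.

**Example 3** Let $f(x)=x_3-x_1^2/2$, and let $R$ be the cone $\{x\in\mathbb R^3:x_1,x_3\ge0,\ x_2^2\le x_1x_3\}$, which is circular in suitable coordinates. Set

$$\varphi(x_1,x_2)=\max_{s\ge0}\,(2s^3x_1-sx_2-s^6),$$

$$X=\{x\in R:x_3\ge x_1^2\},\qquad\tilde X=\{x\in R:x_3\ge\varphi(x_1,x_2)\}.$$

Both sets are closed, convex and semialgebraic.

The expression defining $\varphi$ equals $x_1^2-(s^3-x_1)^2-sx_2$, and its maximizers tend to $0$ with $(x_1,x_2)$. Comparing with $s=x_1^{1/3}$, we find $\varphi=x_1^2+o(|x_2|)$ as $(x_1,x_2)\to0$ with $x_1\ge0$. Hence, near $0$, both sets coincide with $R$ in a conic neighbourhood of any $d\in R$ with $d_3>0$. The only other unit vector of $R$ is $e_1$, where the inner and outer second order sets of both regions equal $\{w:w_3\ge2\}$. In view of (6), $X$ and $\tilde X$ are twins, and in every tangent direction their inner sets are nonempty and equal to the outer ones.

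For $x\in X$ with $\|x\|\le1$ we have $f(x)\ge x_3/2\ge\|x\|^2/6$, so (13) holds for both regions. On the other hand, $2\sigma^3\le2\sigma+\sigma^6$ for all $\sigma\ge0$, and the substitution $s=\sigma t^{1/3}$ gives $\varphi(t,2t^{5/3})=0$. Therefore $(t,2t^{5/3},4t^{7/3})\in\tilde X$, and $f$ is negative at these points for small $t>0$.

The same function shows that Theorem 3 covers sets that do not satisfy the regularity assumptions recalled in the Introduction. The set $Y=\{x\in\mathbb R^3_+:x_3\ge\varphi(x_1,x_2)\}$ contains $td+t^2d_1^2e_3$ for all $d\ge0$ and $t\ge0$, so the theorem applies to it. However, $T^2(Y,e_1)\subseteq\{w:w_3\ge2\}$, while $(t,2t^{5/3},0)\in Y$. Thus $Y$ is neither outer second order regular in the direction $e_1$ nor parabolically regular for the normal $-e_3$.
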